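# Propagation of Chaos Horizons for Neutral Genetic Particle Models with Random Walk Mutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the total variation distance between the trajectories up to time $n$ of $q$ particles in a genetic model of size $N$ and their limiting product measure. Del Moral, Miclo and Viens bounded this distance by a multiple of $q^2n^3/N$. We find its exact order in all three parameters for the model with constant potential, deterministic initial condition and Gaussian mutations in $\mathbb R^d$. There are two critical dimensions, three and six. A fixed block stays chaotic up to time $N^{1/2}$ if $d\le2$, up to $N^{1/2}$ divided by an explicit logarithmic factor if $3\le d\le6$, and up to $N^{(d+2)/(3d-2)}$ if $d\ge7$. Consequently neither exponent in $q^2n^3$ can be lowered in a bound that covers every dimension. Up to logarithmic factors, the same estimates hold for lazy symmetric finitely supported walks on groups of polynomial growth.

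## 1 Introduction

### 1.1 Description of the models

We write $\mu(f)=\int f\,d\mu$, $\|\mu-\nu\|_{tv}=\sup_A|\mu(A)-\nu(A)|$ and $\operatorname{Log}x=\max(1,\log x)$. The notation $x\lesssim y$ means $x\le Cy$ for a constant $C$ that depends only on the mutation kernel. We write $x\asymp y$ when $x\lesssim y\lesssim x$.

A Feynman-Kac model is specified by an initial law, a potential $G$ and a Markov kernel $M$ on a space $E$. Throughout this article $G=1$, the space $E$ is Polish, and the initial law is a point mass $\delta_o$. The Feynman-Kac flow is then $\eta_k=\delta_oM^k$. The genetic model $\xi_k=(\xi_k^1,\ldots,\xi_k^N)$ starts from $(o,\ldots,o)$ and has transitions

$$\mathbb P(\xi_k\in dx\mid\xi_{k-1})=\prod_{i=1}^N\Big(\frac1N\sum_{j=1}^NM(\xi_{k-1}^j,dx^i)\Big).$$

We consider two kinds of mutations.

- **Gaussian model.** Here $E=\mathbb R^d$, $o=0$ and $M(x,\cdot)=\mathcal N(x,I_d)$.
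- **Group model.** Here $E$ is a finitely generated group with identity $o$, whose balls of radius $r\ge1$ have cardinality of order $r^d$, with $d\ge1$. We take $M(x,\{y\})=\nu(x^{-1}y)$, where $\nu$ is a symmetric probability measure with finite generating support and $\nu(o)\ge1/2$.

These are the wandering populations of Moran [13] and Kingman [10]. The case $E=\mathbb Z^d$ includes a $d$-locus version of the stepwise mutation model of Ohta and Kimura [14].

A particle does not inherit the label of its parent. For large $N$, the successive positions carried by one label are therefore nearly independent. Our subject is the distance

$$\delta_N(q,n)=\big\|\mathrm{Law}\big((\xi_1^i,\ldots,\xi_n^i)_{1\le i\le q}\big)-(\eta_1\otimes\cdots\otimes\eta_n)^{\otimes q}\big\|_{tv}.$$

It is nondecreasing in $q$ and $n$. For a constant potential, Theorem 1.2 of Del Moral, Miclo and Viens [6] gives

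$$\delta_N(q,n)\le c\,q^2(n+1)^3/N \tag{1}$$

for every mutation kernel, with a universal constant $c$. A fixed block is thus chaotic as long as $n=o(N^{1/3})$.

Other estimates are available under further assumptions or for other observables. The entropy bounds of Del Moral and Miclo [5] require regularity of the mutations. Expansions of block distributions in powers of $1/N$ are developed in [3, 7], and non-asymptotic first order expansions in [4]. Karjalainen, Lee, Singh and Vihola [9] treat large blocks at a single time under strong mixing. For mean field diffusions, Lacker [12] obtained the optimal order $q/N$. As far as we know, the order of $\delta_N(q,n)$ as $n$ grows has not been determined for random walk mutations, which do not satisfy these mixing conditions.

Our proofs use the backward description of a neutral population [11]. For the upper bound we apply the entropy chain rule while conditioning on hidden ancestors. Conditioning on latent variables in this way is familiar from the study of random geometric graphs [2]. For the lower bound we combine degenerate $U$-statistics with Lindeberg's replacement method.

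### 1.2 Outline of results

We always assume $N\ge2$, $1\le q\le N$ and $n\ge2$. Put

$$\Lambda=\min(n,\operatorname{Log}(qn)),\qquad q_*=n^{(d-2)/4},\qquad\Lambda'=\min(n,\operatorname{Log}(q/q_*)),$$

and define

$$\Gamma_d(q,n)=\begin{cases}1&d=1,2,\\ (\operatorname{Log}\Lambda)^{1/2}&d=3,\\ \Lambda^{(d-3)/2}&d=4,5,\\ \Lambda^{3/2}\,(\operatorname{Log}(n/\Lambda))^{1/2}&d=6,\\ (qn)^{(d-6)/(d+2)}&d\ge7,\ q\le q_*,\\ n^{(d-6)/4}\,(\Lambda')^{d/4}&d\ge7,\ q>q_*.\end{cases}$$

**Theorem 1.1** *In the Gaussian model, let $N_c=qn^2\,\Gamma_d(q,n)$. With constants depending only on $d$,*

$$\delta_N(q,n)\asymp\min(1,N_c/N) \tag{2}$$

*and*

$$1-\delta_N(q,n)\lesssim(N/N_c)^{1/24}. \tag{3}$$

We draw two consequences. First, fix $q$ and let $N\to\infty$. Then $\delta_N(q,n)\to0$ if and only if $n=o(n_d(N))$, and $\delta_N(q,n)\to1$ whenever $n/n_d(N)\to\infty$. The horizon $n_d(N)$ is as follows.

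| $d$ | $n_d(N)$ |
|---|---|
| $1,2$ | $N^{1/2}$ |
| $3$ | $N^{1/2}(\log\log N)^{-1/4}$ |
| $4,5$ | $N^{1/2}(\log N)^{-(d-3)/4}$ |
| $6$ | $N^{1/2}(\log N)^{-1}$ |
| $\ge7$ | $N^{(d+2)/(3d-2)}$ |

Second, although (1) can be improved in each dimension, its exponents are optimal across dimensions. Suppose that $\delta_N(q,n)\le C_d\,q^\alpha n^\beta/N$ holds in every Gaussian model whenever $(n+1)q\le N$. Take $q=n^j$ for a fixed integer $j\ge0$, and let $N$, then $n$, then $d$ tend to infinity. By (2), we get $2j+3\le\alpha j+\beta$. Since $j$ is arbitrary, $\alpha\ge2$ and $\beta\ge3$.

The powers of $q$ and $n$ are not special to Gaussian mutations.

**Theorem 1.2** *In the group model, let*

$$N_c^0=qn^2\,\min\big(n^{1/4},(qn)^{1/(d+2)}\big)^{\max(d-6,0)}.$$

*Then*

$$\min(1,N_c^0/N)\ \lesssim\ \delta_N(q,n)\ \lesssim\ (\operatorname{Log}(qn))^{(d+2)/4}\,N_c^0/N.$$

*If $d\ge7$ and $q\le q_*$, the logarithmic factor can be removed.*

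The following heuristic, which is not used in the proofs, explains the critical dimensions. About $q^2nt^2/N$ pairs of observed particles have their last common ancestor roughly $t$ generations back. Such pairs are within $t$ in time and $\sqrt t$ in space. Independent sampling produces about $q^2nt(t/n)^{d/2}$ equally close pairs. The ratio of signal to noise is therefore

$$\frac{qn^2}{N}\Big(\frac nt\Big)^{(d-6)/4}.$$

Below dimension six, distant relatives are the easiest to detect. Above it, the closest relatives present in the sample are the easiest. Six is also the dimension from which independent super-Brownian motions cease to collide [1]. The logarithms come from the Gaussian tails, where accidental neighbours are rare. Using all of the tails would replace $(t/n)^{d/2}$ by $(t/n)^d$, which accounts for dimension three.

Section 2 describes the genealogy of the observed particles. Section 3 gives upper and lower bounds for general mutation kernels, and Section 4 derives the two theorems from them. Three technical lemmas are proved in the Appendix. Non-constant potentials are not treated.

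## 2 Genealogical representations

### 2.1 Families of tagged particles

Call $(k,i)$ a *site* of generation $k$. Every site of generation $k\ge1$ independently chooses a uniform parent in generation $k-1$. These choices form the *genealogy*. Given the genealogy, the positions form a tree-indexed Markov chain with kernel $M$.

The $qn$ sites $(k,i)$ with $1\le k\le n$ and $i\le q$ are *tagged*. Their positions have joint law $P$, and $\Pi$ denotes the product of the marginals of $P$.

For a pair $e=\{a,b\}$ of distinct tagged sites, let $\tau_e$ be the generation of their last common ancestor. A site counts as its own ancestor, and $\tau_e=0$ if there is no common ancestor in generation $1$. Tagged sites with the same ancestor in generation $1$ form a *family*, and $c_a$ is the size of the family of $a$. Given the genealogy, distinct families are independent, and each position in generation $k$ has law $\eta_k$.

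For every pair $e$ and every $s\ge1$ we have $\mathbb P(\tau_e=s)\le1/N$. If the two sites lie in generations $k<l$ and $n\le N$, then

$$\mathbb P(\tau_e=s)=\frac1N\Big(1-\frac1N\Big)^{k-s}\ge\frac1{4N},\qquad1\le s\le k. \tag{4}$$

From now on we set $\lambda=qn^2/N$.

**Lemma 2.1** *For pairs $e=\{a,b\}$ and $e'$, and $s,s'\ge1$,*

$$\mathbb E(c_a^2-1)\le3\lambda(1+\lambda),\qquad\mathbb E(c_a^2\mid\tau_e=s)\le6(1+\lambda)^2,$$

*and*

$$\mathbb P(\tau_e=s,\ \tau_{e'}=s',\ e\text{ and }e'\text{ lie in different families})\le\mathbb P(\tau_e=s)\,\mathbb P(\tau_{e'}=s').$$

**Proof:** Relabelling each generation preserves the law of the genealogy. For the first two bounds we may therefore draw the tagged labels of each generation uniformly without replacement.

Condition on the labels and ancestral lines of $m$ tagged sites, and consider one more tagged site. The known lines occupy at most $m$ sites in each generation. If $j$ of the $m$ tagged sites are in the generation of the new one, the new site starts on a known line with probability at most $(m-j)/(N-j)$. This is at most $m/N$ when $m\le N$, and the bound $m/N$ is trivial otherwise. Each step backwards then meets the known lines for the first time with probability at most $m/N$. So the new site joins one of their families with probability at most $mn/N$.

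It follows that $\mathbb E(c_a-1)\le\lambda$ and $\mathbb E((c_a-1)(c_a-2))\le2\lambda^2$. Given $\tau_e=s$, the means of $c_a-2$ and $(c_a-2)(c_a-3)$ are at most $2\lambda$ and $6\lambda^2$. This proves the first two bounds.

For the last bound, keep the labels fixed and sum over the possible ancestral trees of $e$ and $e'$ in generations $\ge1$. On the event considered these trees are disjoint. Two disjoint trees involve different parent choices, so their probabilities multiply. ∎

### 2.2 Conditional distributions

Assume that the kernels $M^t$, $t\ge1$, have densities $p_t(x,y)$ with respect to a measure $dy$, satisfying the Chapman-Kolmogorov equations.

Order the tagged sites by generation and then by label, and fix $a=(l,i)$. Call a site *known* if it is an ancestor of a tagged site preceding $a$. Let $\mathcal G_a$ be generated by the known sites, their parent choices and their positions. Let $\mathcal K_s$ be the set of known sites of generation $s$, and let $\mathcal K=\bigcup_{1\le s<l}\mathcal K_s$. The preceding tagged sites all have generation at most $l$, so

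$$|\mathcal K_{l-t}|\le q(t+1)\le2qt. \tag{5}$$

For $v\in\mathcal K_{l-t}$ with position $\xi_v$, put $t(v)=t$ and $g_v(y)=p_t(\xi_v,y)/p_l(o,y)$.

**Lemma 2.2** *Given $\mathcal G_a$, the position $\xi_a$ has density*

$$f_a=1+\sum_{v\in\mathcal K}w_v\,(g_v-1)$$

*with respect to $\eta_l$. The weights $w_v$ lie in $[0,1/N]$ and depend only on the genealogy.*

**Proof:** Given $\mathcal G_a$, the parent choices of the sites that are not known remain independent and uniform. The site $a$ is not known. Its most recent known ancestor is therefore a given $v\in\mathcal K_s$ with probability

$$w_v=\frac1N\prod_{s<r<l}\Big(1-\frac{|\mathcal K_r|}N\Big).$$

In that case $\xi_a$ has law $M^{l-s}(\xi_v,\cdot)$. If $a$ has no ancestor in $\mathcal K$, then $\xi_a$ has law $\eta_l$. ∎

## 3 Total variation estimates for general mutations

The upper bound uses the densities of Section 2.2.

**Theorem 3.1** *Let $B_1\subset\cdots\subset B_{n-1}$ be measurable subsets of $E$, and put*

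$$\alpha_t=\max_{t<l\le n}\eta_l(B_t^c),\qquad\beta_t=\max_{t<l\le n}\int_{B_t}\frac{\eta_{l-t}(p_t(\cdot,y)^2)}{p_l(o,y)}\,dy,$$

*with $0/0=0$. If $\lambda\le1$, then*

$$\delta_N(q,n)\le\frac{8q^2n}N\sum_{t=1}^{n-1}t\,\alpha_t+\frac{2q}N\Big(n\sum_{t=1}^{n-1}t^2\beta_t\Big)^{1/2}.$$

For the lower bound, attach a function $h_e\in L^2(\eta_k\otimes\eta_l)$ to each pair $e=\{a,b\}$ of tagged sites in generations $k\le l$. We require $h_e$ to be *degenerate*, meaning that its integral in either variable vanishes. We also write $h_e$ for $h_e(\xi_a,\xi_b)$. For $s\ge1$, put

$$m_e(s)=\mathbb E(h_e\mid\tau_e=s),\qquad v_e(s)=\mathbb E(h_e^2\mid\tau_e=s),$$

and set $m_e(0)=v_e(0)=0$. With norms taken in $L^2(\eta_k\otimes\eta_l)$, define

$$V=\sum_e\|h_e\|^2,\qquad\Delta=\sum_e\mathbb E\,m_e(\tau_e),\qquad W=\sum_e\mathbb E\,v_e(\tau_e).$$

**Theorem 3.2** *Suppose that all $m_e(s)$ are nonnegative, $\Delta>0$ and $W<\infty$. Put*

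$$\Theta=3\lambda(1+\lambda)V+12(1+\lambda)^2W+\Delta^2.$$

*Then*

$$\delta_N(q,n)\ge\min\Big(\frac{\Delta}{8\sqrt V},\frac{\Delta^2}{160\,\Theta}\Big),\qquad1-\delta_N(q,n)\le52(1+\lambda)^2\,\frac{V+W}{\Delta^2}.$$

The proof of Theorem 3.1 needs the following form of the chain rule, which is proved in the Appendix.

**Lemma 3.1** *Let $Y_1,\ldots,Y_m$ be adapted to a filtration. Suppose that, given the past of the filtration, $Y_j$ has density $1+\varphi_j+\psi_j$ with respect to a deterministic probability measure $\mu_j$, where $\varphi_j$ and $\psi_j$ are predictable. Then*

$$\Big\|\mathrm{Law}(Y_1,\ldots,Y_m)-\bigotimes_j\mu_j\Big\|_{tv}\le2\sum_j\mathbb E\,\mu_j(|\varphi_j|)+\Big(\frac12\sum_j\mathbb E\,\mu_j(\psi_j^2)\Big)^{1/2}.$$

**Proof of Theorem 3.1:** Fix $a=(l,i)$ and write $f_a=1+\varphi+\psi$, where

$$\psi=\sum_{v\in\mathcal K}w_v\,(g_v-1)\,1_{B_{t(v)}}.$$

Given the genealogy, $g_v(y)$ has mean one. By (5),

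$$\mathbb E\,\eta_l(|\varphi|)\le\frac{4q}N\sum_tt\,\alpha_t.$$

We next estimate $\psi$, still conditionally on the genealogy. If $v$ and $v'$ have different ancestors in generation $1$, then $g_v(y)$ and $g_{v'}(y)$ are independent. Otherwise let $u\in\mathcal K$ be their last common ancestor. Conditioning on $\xi_u$ and using Chapman-Kolmogorov gives

$$\mathrm{Cov}(g_v(y),g_{v'}(y))=\mathbb E(g_u(y)^2)-1.$$

Both $B_{t(v)}$ and $B_{t(v')}$ are contained in $B_{t(u)}$. Hence

$$\mathbb E\,\eta_l(\psi^2)\le N^{-2}\sum_t\beta_t\,\mathbb E(R_t),$$

where $R_t$ counts the ordered pairs $(v,v')\in\mathcal K^2$ with last common ancestor in generation $l-t$.

If one member of such a pair is an ancestor of the other, the younger one determines the older one. By (5) there are at most $4qt^2$ such ordered pairs.

For any other pair, choose for each member a tagged descendant preceding $a$. These two descendants are distinct, lie in generations $l-t,\ldots,l$, and have their last common ancestor in generation $l-t$. The expected number of such ordered pairs of tagged sites is at most $(2qt)^2/N$. Each of them accounts for at most $t^2$ pairs $(v,v')$. Therefore

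$$\mathbb E(R_t)\le4qt^2+4q^2t^4/N\le8qt^2.$$

Summing over the $qn$ tagged sites and applying Lemma 3.1 completes the proof. ∎

**Proof of Theorem 3.2:** Put $T=\sum_eh_e$. Under $\Pi$ it has mean $0$ and variance $V$. Under $P$ it has mean $\Delta$. Define two functions of the genealogy:

$$\bar m=\sum_em_e(\tau_e),\qquad\Xi=\sum_{e=\{a,b\}}\Big[(c_ac_b-1)\|h_e\|^2+c_a^2\,v_e(\tau_e)\Big]+\bar m^2.$$

Expand $\bar m^2$. Since $m_e\ge0$, Lemma 2.1 shows that products from different families contribute at most $\Delta^2$ to its mean. Products within a family add up to at most $\sum_ec_a^2v_e(\tau_e)$. The moment bounds of Lemma 2.1 now give

$$\mathbb E(\Xi)\le\Theta. \tag{6}$$

*Second moments.* Fix the genealogy. A *mixed sample* is obtained by choosing some families and replacing their positions by independent variables with the same marginals. It consists of independent blocks, which are either singletons or untouched families.

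Consider the sum of $h_e$ over any set $\mathcal S$ of pairs in a mixed sample. Group its terms according to the blocks that contain the two sites. By degeneracy, a group joining two different blocks is orthogonal to every other group. Groups internal to different blocks are independent. Applying Cauchy-Schwarz within each group gives

$$\mathbb E\Big(\sum_{e\in\mathcal S}h_e\Big)^2\le\sum_{e\in\mathcal S}\Big[c_ac_b\|h_e\|^2+c_a^2v_e(\tau_e)\Big]+\bar m^2\le V+\Xi. \tag{7}$$

The term $\bar m^2$ accounts for products of internal groups from different blocks. It can be omitted when at most one block contains pairs of $\mathcal S$.

By (6) and (7),

$$\mathrm{Var}_P(T)\le V+\Theta-\Delta^2\le12(1+\lambda)^2(V+W).$$

Chebyshev's inequality for the event $\{T>\Delta/2\}$, under $P$ and under $\Pi$, proves the second assertion.

*Replacement.* Let $K\ge\sqrt V$. With the genealogy fixed, replace the families of size at least two one after another. When the family $C$ is replaced, write $T=T_C+U_C$, where $U_C$ is the sum over the pairs that meet $C$. Then

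$$\Big|\sin\frac TK-\sin\frac{T_C}K-\frac{U_C}K\cos\frac{T_C}K\Big|\le\frac{U_C^2}{2K^2}.$$

Given the positions outside $C$, the mean of $U_C$ is $\sum_{e\subset C}m_e(\tau_e)\ge0$ before the replacement and zero after it. By (7) and the inequality $\min(2,x^2/2)\le x$ for $x\ge0$,

$$\mathbb E\cos\frac{T_C}K\ge1-\frac V{2K^2}-\frac{\sqrt\Xi}K\ge\frac12-\frac{\sqrt\Xi}K.$$

To bound the remainders, apply (7) to $U_C$, without the term $\bar m^2$. A pair meets at most two families. If it meets a family of size at least two, then $c_ac_b\le2(c_ac_b-1)$. Thus $\sum_C\mathbb E(U_C^2)\le4\Xi$, whether the expectations are taken before or after the respective replacements.

Now sum over $C$, use $\bar m\le\sqrt\Xi$, and average over the genealogy. We obtain

$$2\delta_N(q,n)\ge(P-\Pi)\Big(\sin\frac TK\Big)\ge\frac\Delta{2K}-\frac{5\Theta}{K^2}.$$

The choice $K=\max(\sqrt V,20\Theta/\Delta)$ proves the first assertion. ∎

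## 4 Propagation of chaos estimates

We shall use Theorem 3.2 in the following form. Let $\varepsilon\ge\lambda$. Say that a degenerate system $(h_e)$ has *strength* $\varepsilon$ if

$$m_e\ge0,\qquad V\lesssim1,\qquad\Delta\asymp\varepsilon,\qquad W\lesssim\varepsilon.$$

If such a system exists, then for each fixed $C_0$ there is $c(C_0)>0$ such that

$$\delta_N(q,n)\ge c(C_0)\,\varepsilon\quad\text{if }\varepsilon\le C_0,\qquad\quad1-\delta_N(q,n)\lesssim\frac{(1+\lambda)^2}{\varepsilon}\quad\text{if }\varepsilon\ge1. \tag{8}$$

### 4.1 Gaussian mutations

For $0<\theta\le1$ and $L\ge1$, put

$$D(\theta,L)=\theta^{-d/2}\min(1/\theta,L)^{d/2}.$$

The function $\theta^{d/2}D(\theta,L)$ is nonincreasing in $\theta$, and $\theta^dD(\theta,L)$ is nondecreasing.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. For $0\le\rho<1$, let $\gamma_\rho$ be the joint Gaussian law of two standard vectors with cross-covariance $\rho I_d$. Write $K_\rho=d\gamma_\rho/d\gamma_0$ and

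$$\kappa_\rho(y,y')=K_\rho(y,y')\,1_{\{|y|^2\le L,\ |y'|^2\le L\}}.$$

The next two lemmas are proved in the Appendix.

**Lemma 4.1** *We have $0\le\kappa_\rho\le(1-\rho)^{-d/2}e^{L/2}$, and the $\gamma$-integral of $\kappa_\rho$ in either variable is at most one. Moreover, for $0\le\rho,\rho'<1$,*

$$\gamma_{\rho'}(\kappa_\rho)=\gamma_0(\kappa_\rho\kappa_{\rho'})\asymp D(1-\rho\rho',L),\qquad\gamma_{\rho'}(\kappa_\rho)\ge\gamma_0(\kappa_\rho).$$

**Lemma 4.2** *In the Gaussian model, $1-\delta_N(q,n)\lesssim\lambda^{-1/6}$.*

**Proof of Theorem 1.1:** Write $\Gamma=\Gamma_d(q,n)$ and $\varepsilon=N_c/N=\lambda\Gamma$. We have $1\le\Gamma\lesssim qn$. For $d\ge7$, put

$$t_*=n\,(qn)^{-4/(d+2)}.$$

Then $t_*\ge1$ exactly when $q\le q_*$, and in that case

$$N_c=q^2n\,t_*^2,\qquad\Gamma^2=(n/t_*)^{d/2-3}. \tag{9}$$

*Step 1: the upper bound.* We may assume $\lambda\le1$. Let $t_0=(N_c/(q^2n))^{1/2}$ and $L_t=\operatorname{Log}(t/t_0)$. In Theorem 3.1 take

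$$B_t=\emptyset\quad(t\le t_0),\qquad B_t=\{|y|^2\le12nL_t\}\quad(t>t_0).$$

For $t>t_0$ we have $\alpha_t\le2^{d/2}e^{-3L_t}\lesssim(t_0/t)^3$. Hence $\sum_tt\alpha_t\lesssim t_0^2$, and the first term in Theorem 3.1 is $\lesssim N_c/N$.

For $t<l\le n$, a Gaussian convolution gives

$$\frac{\eta_{l-t}(p_t(\cdot,y)^2)}{p_l(0,y)}=(4\pi t)^{-d/2}\,\frac{p_{l-t/2}(0,y)}{p_l(0,y)}\lesssim t^{-d/2}e^{-t|y|^2/(4n^2)}.$$

Thus $\beta_t\lesssim D(t/n,L_t)$ for $t>t_0$. It remains to show that

$$n^{-3}\sum_{t_0<t<n}t^2D(t/n,L_t)\lesssim\Gamma^2. \tag{10}$$

Since $N_c\ge qn^2$, we have $L_t\le\operatorname{Log}(qn)$. The left side of (10) is therefore at most

$$n^{d-3}\sum_{n/\Lambda\le t\le n}t^{2-d}+\Lambda^{d/2}n^{d/2-3}\sum_{1\le t<n/\Lambda}t^{2-d/2}.$$

The first term is $O(1)$ for $d\le2$, $O(\operatorname{Log}\Lambda)$ for $d=3$, and $O(\Lambda^{d-3})$ for $d\ge4$. The second is $O(\Lambda^{d-3})$ for $d\le5$ and $O(\Lambda^3\operatorname{Log}(n/\Lambda))$ for $d=6$. This proves (10) for $d\le6$.

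Let $d\ge7$. If $q\le q_*$, then $t_0=t_*\ge1$, and the left side of (10) is at most

$$n^{d/2-3}\sum_{t>t_*}t^{2-d/2}(\operatorname{Log}(t/t_*))^{d/2}\lesssim(n/t_*)^{d/2-3}=\Gamma^2. \tag{11}$$

If $q>q_*$, then $t_0^2\ge q_*/q$, so $\min(n/t,L_t)\le2\Lambda'\operatorname{Log}t$. The left side of (10) is then $\lesssim n^{d/2-3}(\Lambda')^{d/2}=\Gamma^2$. This proves the upper bound in (2).

In Steps 2 to 4 we assume $n\le N$ and construct a system of strength $\varepsilon$. For a tagged site $a$ of generation $k$, put $z_a=\xi_a/\sqrt k$. If $e=\{a,b\}$ has generations $k<l$, then given $\tau_e=s$ the pair $(z_a,z_b)$ has law $\gamma_{\rho_s}$, where $\rho_s=s/\sqrt{kl}$. We always take $h_e=0$ when $k=l$.

*Step 2: bounded $\Gamma$.* For $k<l$, let $h_e$ be the product of the first coordinates of $z_a$ and $z_b$, divided by $qn$. Then $V\le1$, $m_e(s)=\rho_s/(qn)$ and $v_e(s)\le3/(qn)^2$. By (4), $\Delta\asymp\lambda$ and $W\lesssim\lambda$. This system has strength $\varepsilon$ when $\Gamma$ is bounded. In Steps 3 and 4 we may therefore assume that $\Gamma$ exceeds a large constant depending on $d$.

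*Step 3: choice of scales.* We claim that there are $t_1\in[1,n]$ and $L\ge1$ such that, with $D_t=D(t/n,L)$,

$$1+\sum_{t=2^jt_1\le n}(t/n)^3D_t\gtrsim\Gamma^2,\qquad e^{L/2}\,\Gamma\lesssim qn\,(t_1/n)^2. \tag{12}$$

The sum runs over integers $j\ge0$.

If $d\ge7$ and $q\le q_*$, take $t_1=t_*$ and $L=1$, and use (9).

If $d\ge7$ and $q>q_*$, take $t_1=1$ and $L=\operatorname{Log}(q/q_*)$. The first term of the sum equals $\Gamma^2$. The second inequality holds because $q/n=(q/q_*)\,n^{(d-6)/4}$.

If $3\le d\le6$, take $L=\max(1,\frac12\log(qn))$ and $t_1=n/x_1$, where $x_1=\min(n,(qn)^{1/4})$. Then $e^{L/2}\lesssim(qn)^{1/4}$, $\Gamma\lesssim(qn)^{1/4}$ and $qn(t_1/n)^2\ge(qn)^{1/2}$, which gives the second inequality. The sum in the first inequality is at least a constant times

$$\int_1^{x_1}x^{d/2-4}\min(x,L)^{d/2}\,dx.$$

Split this integral at $\min(x_1,L)\asymp\Lambda$. After adding one, it is $\gtrsim\operatorname{Log}\Lambda$ for $d=3$, $\gtrsim\Lambda^{d-3}$ for $d=4,5$, and $\gtrsim\Lambda^3\operatorname{Log}(x_1/\Lambda)$ for $d=6$. If $x_1<n$, then $q<n^3$ and $x_1\ge n^{1/4}$, so $\operatorname{Log}(x_1/\Lambda)$ and $\operatorname{Log}(n/\Lambda)$ are both of order $\operatorname{Log}n$. This proves (12).

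Let $\mathcal T$ be the set of scales $2^jt_1\le c_0n$, where $c_0\le1/8$ is a small constant chosen in Step 4. The scales above $c_0n$ contribute $O(1)$ to the sum in (12). Since $\Gamma$ is large, $\mathcal T$ is nonempty and

$$\Sigma:=q^2n\sum_{t\in\mathcal T}t^3D_t\gtrsim N_c^2,\qquad e^{L/2}N_c\lesssim q^2n\,t_1^2. \tag{13}$$

*Step 4: a multiscale statistic.* Let $r_t(y)=\gamma(\kappa_{1-t/n}(y,\cdot))$, and put

$$H_t(y,y')=\kappa_{1-t/n}(y,y')-r_t(y)-r_t(y')+\gamma(r_t).$$

This is the orthogonal projection of $\kappa_{1-t/n}$ onto the degenerate functions. For a pair with generations $n/2\le k<l\le n$, set

$$h_e=\sum_{t\in\mathcal T,\ t\ge l-k}t\,H_t(z_a,z_b).$$

Set $h_e=0$ for all other pairs. The scale $t$ is used by a number of pairs of order $q^2nt$. Lemma 4.1 gives

$$\gamma_\rho(H_t)=\gamma_\rho(\kappa_{1-t/n})-\gamma_0(\kappa_{1-t/n})\ge0,$$

so $m_e\ge0$.

For a pair that uses the scale $t$, and $1\le s\le k$, put $\theta=1-(1-t/n)\rho_s$. Since $s/l\le\rho_s\le s/k$,

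$$\frac{\max(t,k-s)}n\le\theta\le\frac{t+2(l-s)}n. \tag{14}$$

If $k-t<s\le k$, then $\theta\le5t/n$. Lemma 4.1 gives $\gamma_{\rho_s}(H_t)\ge cD_t-1$, with $c>0$ depending only on $d$. As $D_t\ge c_0^{-d/2}$, we can fix $c_0$ so that this is at least $cD_t/2$. By (4),

$$\Delta\gtrsim\sum_{t\in\mathcal T}q^2nt\cdot\frac tN\cdot tD_t=\frac\Sigma N.$$

In the other direction, $\gamma_{\rho_s}(|H_t|)\le\gamma_{\rho_s}(\kappa_{1-t/n})+3$. By (14) and $d\ge3$,

$$\sum_{s=1}^k\gamma_{\rho_s}(|H_t|)\lesssim D_t\sum_{j\ge0}\Big(\frac t{\max(t,j)}\Big)^{d/2}+n\lesssim tD_t.$$

Here we used $D_t\ge n/t$. It follows that

$$\Delta\le\Delta':=\sum_e\mathbb E(|h_e|\,1_{\tau_e\ge1})\lesssim\Sigma/N.$$

Lemma 4.1 also gives

$$\|h_e\|^2\lesssim\sum_{t,t'}tt'D_{\max(t,t')}\lesssim\sum_tt^2D_t,$$

where the sums run over the scales used by $e$. Hence $V\lesssim\Sigma$. Finally, by Lemma 4.1 and (13),

$$\max_e\|h_e\|_\infty\lesssim t_1(n/t_1)^{d/2}e^{L/2}\le\frac{\Sigma\,e^{L/2}}{q^2n\,t_1^2}\lesssim\frac\Sigma{N_c}.$$

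We have $W\le\Delta'\max_e\|h_e\|_\infty$. So, by (13), dividing all the $h_e$ by $\Sigma/N_c$ yields a system of strength $\varepsilon$.

*Step 5: conclusion.* To prove (3) we may assume $\varepsilon\ge1$. There are three cases.

- If $\lambda\ge\varepsilon^{1/4}$, apply Lemma 4.2.
- If $n>N$, then $qn<\lambda$, so $\varepsilon\lesssim\lambda^2$ and Lemma 4.2 applies again.
- Otherwise (8) gives $1-\delta_N(q,n)\lesssim\varepsilon^{-1/2}$.

By (3) there is $C_0$ such that $\delta_N(q,n)\ge1/2$ when $\varepsilon\ge C_0$. Together with (8), this proves the lower bound in (2) for $n\le N$. For $n>N$, monotonicity gives $\delta_N(q,n)\ge\delta_N(q,N)\gtrsim1$. ∎

### 4.2 Mutations on groups

Write $p_j=\nu^{*j}$ and $u_j=p_j(o)$, and let $|x|$ denote word length. Under the assumptions of the group model, Hebisch and Saloff-Coste [8] proved that for some constant $C$ and all $j\ge1$,

$$p_j(x)\le Cj^{-d/2}e^{-|x|^2/(Cj)},\qquad u_j\ge C^{-1}j^{-d/2}. \tag{15}$$

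Since $\nu(o)\ge1/2$, the operator $M$ is positive semidefinite on $\ell^2(E)$. Hence $p_j\le u_j$, and the $u_j$ are the moments of a probability measure on $[0,1]$. In particular they are nonincreasing. We also have $u_2>u_4$. Otherwise this measure would be carried by $\{0,1\}$, which contradicts (15).

**Proof of Theorem 1.2:** For the upper bound we may assume $\lambda\le1$. Define $t_0$ and $L_t$ as in Step 1, with $N_c^0$ in place of $N_c$. Take $B_t=\emptyset$ for $t\le t_0$, and $B_t=\{|x|^2\le6CnL_t\}$ otherwise.

By (15) and the volume growth, $\alpha_t\lesssim e^{-3L_t}$ for $t>t_0$. So the first term in Theorem 3.1 is $\lesssim N_c^0/N$. Moreover,

$$\beta_t\le u_t|B_t|\lesssim(nL_t/t)^{d/2}.$$

The quantity $n^{-3}\sum_{t_0<t<n}t^2(n/t)^{d/2}$ is $O(1)$ for $d\le5$ and $O(\operatorname{Log}n)$ for $d=6$. For $d\ge7$ it is $O((N_c^0/(qn^2))^2)$. Since $L_t\le\operatorname{Log}(qn)$, the upper bound follows. If $d\ge7$ and $q\le q_*$, then (11) removes the logarithm.

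For the lower bound put $\varepsilon=N_c^0/N$. As in Step 5, we may assume $n\le N$. Decreasing $q$ or $n$ by one changes $N_c^0$ by a bounded factor, and $N_c^0$ is a constant at $(q,n)=(1,2)$. By monotonicity we may therefore also assume that $\varepsilon$ is bounded. By (8), it suffices to find a system of strength $\varepsilon$.

Keep the definition of $t_*$ for $d\ge7$, and put $t_*=n$ for $d\le6$. Let $t=\max(1,\lfloor c_0t_*\rfloor)$, where $c_0$ is small. Then

$$N_c^0\asymp q\,n^{(d+2)/4}\,t^{(6-d)/4},\qquad N_c^0\lesssim q^2nt^2. \tag{16}$$

Consider the pairs with generations $n/2\le k<l\le\min(n,k+t)$. Their number is of order $q^2nt$. For each of them, let $h_e$ be the degenerate projection of $p_t(y^{-1}y')$ in $L^2(\eta_k\otimes\eta_l)$. Set $h_e=0$ for the other pairs.

Given $\tau_e=s$, the element $\xi_a^{-1}\xi_b$ has law $p_{k+l-2s}$. Therefore

$$m_e(s)=u_{t+k+l-2s}-u_{t+k+l}\ge0.$$

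Let $k-t<s\le k$. If $t>1$, then $m_e(s)\ge u_{4t}-u_n\gtrsim t^{-d/2}$, provided $c_0$ is small enough. If $t=1$, then $m_e(s)\ge u_2-u_4>0$. In both cases (4) gives

$$\Delta\gtrsim q^2n\,t^{2-d/2}/N.$$

The centering terms in $h_e$ are $O(n^{-d/2})$. Since either $d\ge7$ or $t\asymp n$,

$$\Delta'\lesssim\frac{q^2nt}N\Big(\sum_{j=0}^n(t+j)^{-d/2}+n^{1-d/2}\Big)\lesssim\frac{q^2n\,t^{2-d/2}}N,$$

where $\Delta'$ is defined as in Step 4. Finally,

$$V\lesssim q^2nt\,u_{2t}u_n\lesssim q^2nt\,(tn)^{-d/2},\qquad\|h_e\|_\infty\lesssim t^{-d/2}.$$

By (16), dividing the $h_e$ by $q^2nt^{2-d/2}/N_c^0$ yields a system of strength $\varepsilon$. ∎

## Appendix

### A.1 Proof of Lemma 3.1

Drop the index $j$ and put

$$f=1+\varphi+\psi,\qquad F=(1+\psi-\mu(\psi))_+,\qquad\tilde f=F/\mu(F).$$

We have $\mu(F)\ge1$. Since $f\ge0$ and $\mu(\psi)=-\mu(\varphi)$, we also have $|f-F|\le|\varphi-\mu(\varphi)|$. It follows that

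$$\mu(|f-\tilde f|)\le2\mu(|f-F|)\le4\mu(|\varphi|).$$

Taking a positive part does not increase variance, so $\mu((\tilde f-1)^2)\le\mu(\psi^2)$.

At each step, use independent auxiliary randomness to couple $Y_j$ maximally, given the past, with a variable $\tilde Y_j$ of conditional density $\tilde f_j$. This does not alter the original process. The two sequences differ with probability at most $2\sum_j\mathbb E\mu_j(|\varphi_j|)$.

The past of the enlarged filtration contains $\tilde Y_1,\ldots,\tilde Y_{j-1}$. The chain rule and the convexity of relative entropy therefore give

$$\mathrm{Ent}\Big(\mathrm{Law}(\tilde Y)\,\Big|\,\bigotimes_j\mu_j\Big)\le\sum_j\mathbb E\,\mu_j(\tilde f_j\log\tilde f_j)\le\sum_j\mathbb E\,\mu_j(\psi_j^2).$$

Pinsker's inequality completes the proof. ∎

### A.2 Proof of Lemma 4.1

In the coordinates $u=(y+y')/\sqrt2$ and $w=(y-y')/\sqrt2$,

$$K_\rho=(1-\rho^2)^{-d/2}\exp\Big(\frac{\rho|u|^2}{2(1+\rho)}-\frac{\rho|w|^2}{2(1-\rho)}\Big).$$

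The uniform bound follows because $|u|^2\le2L$ on the support of $\kappa_\rho$. The bound on the integrals follows because $K_\rho$ has integral one in either variable.

Put $\theta=1-\rho\rho'$. Multiplying the densities shows that $K_\rho K_{\rho'}\gamma_0$ is $\theta^{-d}$ times a probability measure. Under this probability measure, $u$ and $w$ are independent centered isotropic Gaussian vectors. Their coordinates have respective variances

$$\frac{(1+\rho)(1+\rho')}\theta\in\Big[\frac1\theta,\frac4\theta\Big],\qquad\frac{(1-\rho)(1-\rho')}\theta\le1.$$

The support of $\kappa_\rho$ contains $\{|u|^2\le L/2,\ |w|^2\le L/2\}$ and is contained in $\{|u|^2\le2L\}$. Its probability is therefore of order $\min(1,L\theta)^{d/2}$. This proves $\gamma_{\rho'}(\kappa_\rho)\asymp D(\theta,L)$.

Finally, the semigroup property of the kernels $K_\rho$ gives

$$\kappa_\rho=\int f_x\otimes f_x\,\gamma(dx),\qquad f_x(y)=K_{\sqrt\rho}(x,y)\,1_{|y|^2\le L}.$$

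Under $\gamma_{\rho'}$, the two vectors are conditionally independent and identically distributed given a common Gaussian component. Jensen's inequality gives $\gamma_{\rho'}(f_x\otimes f_x)\ge\gamma(f_x)^2$. Integrating in $x$ proves the last assertion. ∎

### A.3 Proof of Lemma 4.2

We may assume $\lambda\ge64$. Since $q\le N$, this forces $n\ge8$. Put $m=\lfloor n/4\rfloor$, and let $A_j$ be the number of ancestors in generation $2m-j$ of the whole of generation $2m$. Since $A_j\le N$, Bonferroni's inequality gives

$$\mathbb E(A_{j+1}\mid A_j)=N\big(1-(1-1/N)^{A_j}\big)\le A_j-\frac{A_j(A_j-1)}{3N}.$$

By Jensen's inequality, $x_j=\mathbb E(A_j)-1$ satisfies $x_{j+1}\le x_j-x_j^2/(3N)$. Hence $\mathbb E(A_m)\le1+3N/m$.

Let $S$ be the sum of the first coordinates of all tagged positions. Under $\Pi$ it is centered, with variance at most $qn^2$.

In the particle model, given the genealogy, $S$ is a centered Gaussian variable. Its variance is $\sum_{a,b}\tau_{\{a,b\}}$, where a diagonal term is the generation of the site. There are at least $qn/2$ tagged sites in generations $2m,\ldots,n$, and they have at most $A_m$ ancestors in generation $m$. By Cauchy-Schwarz, the conditional variance is at least $m(qn/2)^2/A_m$. Consequently, for $x>0$,

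$$P\big(|S|\le x\sqrt{qn^2}\big)\lesssim x\Big(\frac{\mathbb E(A_m)}{qn}\Big)^{1/2}\lesssim x\Big(\frac1{qn}+\frac1\lambda\Big)^{1/2}\lesssim x\lambda^{-1/4},$$

because $qn\ge\sqrt\lambda$. The complementary event has $\Pi$-probability at most $x^{-2}$. Taking $x=\lambda^{1/12}$ proves the lemma. ∎
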